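\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{An Exact Utilization-Based Test for Load-Dependent Degradation and Tight Speedup Factors for Flexible Mixed-Criticality Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
Flexible mixed-criticality systems reduce low-criticality service gradually as high-criticality tasks overrun. Existing analyses give sufficient conditions for particular algorithms. We ask how much service \emph{any} online scheduler can guarantee, for dual-criticality implicit-deadline sporadic tasks with processor sharing. Suppose that low-criticality tasks are promised a non-increasing utilization $f(U)<1$ when the actual high-criticality utilization is $U$, whose certified bound is $H$. We prove that on one processor this promise can be kept for all task periods if and only if $\int_0^H dU/(1-f(U))\le 1$. One EDF server, without virtual deadlines, keeps every such promise. For promises that depend only on which tasks have overrun, we show that the classic EDF-VD condition already permits degradation proportional to the extra budgets of those tasks. Finally, for arbitrary monotone promises and $m$ budgets per task, the optimal uniprocessor speedup factor against a clairvoyant scheduler is exactly $1/(1-(1-1/m)^m)$. This is $4/3$ for the original two-budget model and tends to $e/(e-1)$. The same speeds suffice on multiprocessors. On one processor, processor sharing can be removed at no cost for periodic tasks and at arbitrarily small cost in speed for sporadic tasks.
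\end{abstract}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}
A mixed-criticality (MC) system \cite{vestal} lends low-criticality (LO) tasks the capacity that is certified for high-criticality (HI) tasks but seldom used by them. The classic model takes all of it back at the first overrun. For that model, EDF-VD gives a simple utilization-based test with the optimal speedup factor $4/3$ \cite{edfvd}.

Chen et al.\ \cite{fmc} introduced the flexible MC (FMC) model. Its HI tasks switch mode independently, and LO service is lowered step by step. Their aim was to let the service follow the overruns that really occur, and to read the largest available service directly from utilizations. Their test is a sufficient condition for one algorithm, so two questions remain.
\begin{itemize}
\item First, which degradation curves can be guaranteed at all? Service cannot simply equal the capacity left by the overruns seen so far. An overrun is discovered only after part of the job's window has passed.
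\item Second, what does flexibility cost? A system with $n$ independent switches has $2^n$ modes, and the scheduler must be ready for every order of switches.
\end{itemize}

In this paper, we study these questions for dual-criticality implicit-deadline sporadic tasks with processor sharing. We call a monotone specification of LO service a \emph{contract}.

Our main result concerns contracts that promise LO utilization $f(U)<1$ when the actual HI utilization is $U\in[0,H]$. On one processor, such a contract can be guaranteed for all periods if and only if
\begin{equation}\label{eq:law}
\Phi(f):=\int_0^{H}\frac{dU}{1-f(U)}\le 1
\end{equation}
(Theorem~\ref{thm:main}). This holds for every non-increasing curve and every division of $H$ among the tasks. Hence no sound utilization-based test, for any online algorithm, accepts more of these contracts. On multiprocessors, the corresponding condition is exact up to the largest HI task utilization (Theorem~\ref{thm:multi}).

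We then show that independent switches cost nothing by the two usual measures. Whenever the EDF-VD condition holds, each overrun can be charged only its proportional part of the degradation (Theorem~\ref{thm:prop}). The optimal uniprocessor speedup factor for arbitrary two-budget contracts is $4/3$, as in the classic model, whereas the test of \cite{fmc} needs speed $2$. With $m$ budgets per task the optimal factor is $1/(1-(1-1/m)^m)$, and for unrestricted contracts it is $e/(e-1)$ (Theorem~\ref{thm:speed}).

Throughout, ``exact'' refers to tests that do not use the periods. A task set with favorable periods may admit more service.

\section{Related Work}
Degraded service after one global switch was studied by Burns and Baruah \cite{practical}, Liu et al.\ \cite{imc}, and Baruah et al.\ \cite{bbg}. Our condition (\ref{eq:vd}) is the inequality that appears in \cite{edfvd,imc}. We show that it supports a much stronger guarantee.

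Task-level switches were developed in FMC \cite{fmc} and in MC-ADAPT \cite{adapt}. Chen et al.\ \cite{mst} extended FMC to several budgets per task. The best speedup bound we know for matching optimal service under task-level switches is the factor $1.619$ of MC-ADAPT, proved for its task-dropping problem. These algorithms are based on EDF-VD and generally preempt less often than ours.

The closest work to Theorem~\ref{thm:main} is by Gu and Easwaran \cite{gu}. They record the largest execution time of each HI task and switch mode when the sum of the recorded utilizations passes a threshold. We take this measure of load from them. Their test is sufficient and covers one threshold. Ours covers all curves, is also necessary, and accepts more even with one threshold (Section~\ref{sec:compare}). Hu et al.\ \cite{ffob} also share an overrun budget among tasks. Baruah and Burns \cite{survive} quantify how much overrun a system absorbs and how much service survives afterwards.

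Our one-task servers use the rate condition of MC-Fluid \cite{fluid,fluid2}. Indeed, for a single HI task, the integral in (\ref{eq:law}) is just the normalized finishing time of a fluid job. The content of Theorem~\ref{thm:main} is that the same number governs any set of tasks with unrelated periods, and that no online scheduler can improve on it.

\section{System Models and Background}
\subsection{Task model and service contracts}
\noindent\textbf{Task model}: All tasks are sporadic, with deadlines equal to periods and utilizations at most $1$. HI task $\tau_i$, $1\le i\le n$, has period $T_i$ and certified execution time $h_iT_i$. We write $H=\sum_i h_i$ and $h_{\max}=\max_i h_i$. LO task $\tau_j$ has period $T_j$, and each of its jobs can use $u_jT_j$ units of execution.

A \emph{behavior} fixes all release times and an execution requirement in $(0,h_iT_i]$ for each job of each HI task $\tau_i$. Its \emph{load vector} $v$ is defined by letting $v_iT_i$ be the supremum of the requirements of $\tau_i$, with $v_i=0$ if $\tau_i$ releases no job. Its \emph{load} is $|v|=\sum_i v_i$.

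\begin{definition}
A \emph{contract} gives each LO task a service level $z_j:\prod_i[0,h_i]\to[0,1]$ that is non-increasing in every coordinate. The promised LO utilization is $f(v)=\sum_j z_j(v)u_j$. A scheduler \emph{honors} the contract if, in every behavior, all HI jobs meet their deadlines and each job of each LO task $\tau_j$ receives at least $z_j(v)u_jT_j$ between its release and deadline.
\end{definition}

\noindent\textbf{Load contracts}: In a \emph{load contract}, the service levels depend only on $U=|v|$, and we write $f(U)$.

\noindent\textbf{Budget contracts}: In an \emph{$m$-budget contract}, each HI task has thresholds $0=b_{i,0}<b_{i,1}<\dots<b_{i,m}=h_i$. Let $\lceil v_i\rceil$ be the least $b_{i,k}\ge v_i$ with $k\ge1$. The service levels must satisfy $z_j(v)=z_j(\lceil v\rceil)$, with rounding in each coordinate.

The case $m=2$ corresponds to FMC. Here we write $a_i=b_{i,1}$ for the nominal utilization and $d_i=h_i-a_i$ for the extra budget, with totals $A$ and $D$. The service depends only on the set $S=\{i:v_i>a_i\}$ of overrun tasks. We write $f(S)$ and $d(S)=\sum_{i\in S}d_i$.

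A two-budget contract treats a slight overrun like a maximal one, while a load contract responds to its size. A load contract with full service on $[0,A]$ includes the usual MC guarantee that nothing is lost when no task overruns.

\subsection{Execution semantics}
On $M$ processors of speed $s$, a schedule gives each pending job a rate in $[0,s]$, with total at most $sM$. Unless stated otherwise, $M=s=1$. Section~\ref{sec:runtime} removes processor sharing for $M=1$.

An \emph{online} scheduler is deterministic and knows the task parameters and the contract. It learns of a release when it occurs, and of a requirement when the job completes. A \emph{clairvoyant} scheduler knows the behavior in advance.

\begin{definition}
For given utilizations, a contract is \emph{guaranteeable} if, for every choice of periods, some online scheduler honors it.
\end{definition}

The guaranteeable contracts form the largest set that a sound utilization-based test can accept.

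Our schedulers keep a \emph{record} $y_i(t)$ for each HI task. It is the largest execution that one job of $\tau_i$ has received between the last reset and $t$, divided by $T_i$. Time $0$ counts as a reset. Further resets may occur at any instant when no HI job is pending. Clearly $y(t)\le v$ at all times.

\section{The Measured-Load Scheduling Algorithm}
\noindent\textbf{Off-line step}: Partition the HI tasks into groups. For a group $G$, write $y(G)=\sum_{i\in G}y_i$ and $H_G=\sum_{i\in G}h_i$. Choose a non-decreasing \emph{rate function} $g_G:[0,H_G]\to(0,s]$. This configuration is \emph{valid} if
\begin{align}
\sum_G g_G(y(G))+f(y)&\le sM &&\text{for all }y,\label{eq:cap}\\
\Phi_G:=\int_0^{H_G}\frac{dU}{g_G(U)}&\le1&&\text{for all }G.\label{eq:time}
\end{align}

\noindent\textbf{Run-time step}: At time $t$, apply the following rules.\footnote{The schedule is well defined even if $g_G$ is discontinuous. Between releases, completions, resets, and instants when a job reaches its task's record, $y(G)$ obeys a scalar differential equation with a non-negative, non-decreasing right-hand side. We take the constant solution if that side is zero, and otherwise separate variables.}
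\begin{itemize}
\item Each group runs its pending job with the earliest actual deadline, at rate $g_G(y(G))$.
\item Each LO job whose window contains $t$ runs at rate $z_j(y(t))u_j$.
\end{itemize}
We will use either one group for all HI tasks or one group per task.

\subsection{Motivational example}
The algorithm keeps LO jobs out of the deadline queue. Gu and Easwaran \cite{gu} observed that, in a common queue, optional LO work can displace mandatory work. The following instance of this effect passes the conditions of \cite[Thms.~2 and~5]{fmc}, so we do not rely on those theorems.

\begin{example}
Take one HI task with $T_1=1$, $a_1=0.001$ and $h_1=0.5$. Take two LO tasks with period $1000$ and utilization $0.45$. After an overrun, the first is dropped and the second is kept. The conditions of \cite{fmc} permit this, since $0.45\le0.9-0.4/0.99$.

Release the LO jobs at times $0$ and $1$. EDF-VD runs the first until time $450$. From then on, let the HI task release a job of size $0.5$ at every integer time. The remaining work due by time $1001$ is $450+275.5>551$, so a deadline is missed.

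The contract itself is guaranteeable by Theorem~\ref{thm:main}, since $\Phi(f)=0.001/0.1+0.499/0.55<0.92$.
\end{example}

\section{Schedulability Test Condition}
We state the two uniprocessor tests, prove them in Section~\ref{sec:proof}, and then turn to multiprocessors.

\subsection{Service that depends on the load}
\begin{theorem}\label{thm:main}
Fix any task utilizations and any load contract with $f(0)<1$. On one processor, the following are equivalent.
\begin{enumerate}
\item[(a)] $\Phi(f)\le1$.
\item[(b)] For all periods, the measured-load algorithm with one group and rate function $1-f$ honors the contract.
\item[(c)] The contract is guaranteeable.
\end{enumerate}
\end{theorem}

We note three consequences.
\begin{itemize}
\item Only $H$ and the curve $f$ matter. Their division among the tasks is irrelevant.
\item A clairvoyant scheduler needs only $1-f(U)\ge U$ at each load separately. An online scheduler needs the harmonic mean of $1-f$ over $[0,H]$ to be at least $H$. Service at one load is therefore traded against service at all others.
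\item On a processor of speed $s\ge1$, with $f(0)<s$, dividing all utilizations by $s$ gives the exact condition
\begin{equation}\label{eq:scaled}
\int_0^H\frac{dU}{s-f(U)}\le1 .
\end{equation}
\end{itemize}

\subsection{Service that depends on the set of overruns}
\begin{theorem}\label{thm:prop}
Let $A,D>0$ with $A+D\le1$, and let $F:[0,D]\to[0,1)$ be convex and non-increasing. Put $f_0=F(0)$ and $f_1=F(D)$. On one processor, the following are equivalent.
\begin{enumerate}
\item[(a)] The end points satisfy
\begin{equation}\label{eq:vd}
\frac{A}{1-f_0}+\frac{D}{1-f_1}\le1 .
\end{equation}
\item[(b)] For every set of HI tasks with totals $A$ and $D$, every two-budget contract with $f(S)=F(d(S))$ is guaranteeable.
\end{enumerate}
\end{theorem}

For $f_1=0$, (\ref{eq:vd}) is the EDF-VD test. The theorem applies in particular to
\[
f(S)=f_0-(f_0-f_1)\,d(S)/D .
\]
Thus the condition under which EDF-VD drops all LO work at the first overrun is already enough to drop only a proportional part.

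\subsection{The proof of correctness}\label{sec:proof}
\subsubsection{Challenges}
The rate of the server depends on when overruns are discovered, and these times depend on the rate. Enumerating the switches leads to many cases. Giving each task a scaled copy of $1-f$ works when $1-f$ is concave, but can exceed the capacity for a step function.

We avoid both difficulties by following a single quantity, the work $W$ done in a busy window of length $L$. The recorded load is always at least $W/L$, whichever tasks did that work. With equal periods, an adversary can make the two equal.

\subsubsection{Bound imposed by low-criticality tasks}
\begin{lemma}\label{lem:lo}
Take a load contract with $f(0)<1$, and put $g=1-f$. Give all HI tasks period $1$ and all LO tasks period $1/N$, for an integer $N\ge1$. If an online scheduler honors the contract, then
\[
\Phi(f)\le1+\frac{2}{Ng(0)} .
\]
\end{lemma}
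\begin{proof}
Extend $f$ and $g$ beyond $H$ by their values at $H$. In behavior $B$, each HI task releases one job at time $0$ with requirement $h_i$, and each LO task releases jobs at $0,1/N,\dots,(N-1)/N$. Let $e_{i,k}$ be the execution given to HI task $\tau_i$ by time $k/N$ in $B$, and let $W_k=\sum_ie_{i,k}$. Then $W_0=0$, $W_N=H$, and $W_k-W_{k-1}\le1/N$.

Fix $k\ge1$. Let $B_k$ have the same releases, with requirements $\min\{h_i,\,e_{i,k}+1/(nN)\}$. A job that completes by $k/N$ in $B$ has the same requirement in $B_k$. Every other HI job needs more than $e_{i,k}$ in both behaviors. The scheduler therefore produces the same schedule on $[0,k/N]$ in $B$ and $B_k$.

The load of $B_k$ is at most $W_k+1/N$. So the LO jobs with window $[(k-1)/N,k/N]$ receive at least $f(W_k+1/N)/N$ in total. It follows that
\[
W_k-W_{k-1}\le g(W_k+1/N)/N .
\]
For $U\in[W_{k-1},W_k]$ we have $U+2/N\ge W_k+1/N$. As $g$ is non-decreasing,
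\[
\int_{W_{k-1}}^{W_k}\frac{dU}{g(U+2/N)}\le\frac1N .
\]
Summing over $k$ gives
\[
1\ge\int_{2/N}^{H+2/N}\frac{dU}{g(U)}\ge\Phi(f)-\frac{2}{Ng(0)} .\qedhere
\]
\end{proof}

\subsubsection{Bound for high-criticality tasks}
The next lemma allows a delay $q$ for use in Section~\ref{sec:runtime}. Elsewhere $q=0$.

\begin{lemma}\label{lem:hi}
Let $T_G$ be the smallest period in group $G$. Suppose that each job of $G$ enters the group's queue at most $q\ge0$ after its release, and that $\Phi_G\le1-q/T_G$. Then all jobs of $G$ meet their deadlines.
\end{lemma}
\begin{proof}
Suppose that $t_f$ is the first missed deadline in $G$. Call a job of $G$ \emph{relevant} if its deadline is at most $t_f$. Let $t_0$ be the earliest time such that the queue contains an unfinished relevant job throughout $[t_0,t_f)$. Since $\Phi_G>0$, we have $q<T_G$, and so $t_0<t_f$.

During $[t_0,t_f)$ the group runs only relevant jobs, and no reset occurs. By the choice of $t_0$, every relevant job queued in this interval entered at or after $t_0$. Its window thus lies in $[t_0-q,t_f]$. Put $L=t_f-t_0+q$. Then $L\ge T_G$, and task $\tau_i$ has at most $L/T_i$ such jobs.

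Let $W(t)$ be the work done by the group in $[t_0,t]$. By time $t$, each of these jobs of $\tau_i$ has received at most $y_i(t)T_i$. Hence, for $t\in[t_0,t_f)$,
\begin{equation}\label{eq:key}
W(t)\le L\sum_{i\in G}y_i(t).
\end{equation}
The same count with $h_i$ in place of $y_i(t)$ gives $W(t_f)<LH_G$. This inequality is strict because one of the jobs is unfinished.

By (\ref{eq:key}) and monotonicity, $W'(t)\ge g_G(W(t)/L)$ almost everywhere on $[t_0,t_f)$. Since $W$ is Lipschitz and non-decreasing, we may substitute $U=W(t)/L$:
\begin{align*}
L-q&\le\int_{t_0}^{t_f}\frac{W'(t)\,dt}{g_G(W(t)/L)}
=L\int_0^{W(t_f)/L}\frac{dU}{g_G(U)}\\
&<L\Phi_G\le L-qL/T_G\le L-q .
\end{align*}
This is a contradiction.
\end{proof}

\subsubsection{Putting it all together}
\begin{lemma}\label{lem:valid}
With a valid configuration, the measured-load algorithm honors the contract for all periods.
\end{lemma}
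\begin{proof}
The rates fit on the platform by (\ref{eq:cap}). HI deadlines are met by (\ref{eq:time}) and Lemma~\ref{lem:hi}. Since $y(t)\le v$, each LO job runs at rate at least $z_j(v)u_j$ throughout its window.
\end{proof}

The algorithm in fact gives more than the contract requires. Service is lowered only once a load has been observed, and it recovers at each reset.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Under (a), the configuration in (b) is valid, so (b) follows from Lemma~\ref{lem:valid}. Clearly (b) implies (c). Under (c), Lemma~\ref{lem:lo} applies for every $N$, which gives (a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:prop}]
For (b)$\Rightarrow$(a), take a single HI task with $a_1=A$ and $d_1=D$. The contract is then a load contract, and $\Phi(f)$ is the left side of (\ref{eq:vd}). Apply Theorem~\ref{thm:main}.

For (a)$\Rightarrow$(b), put $c=(f_0-f_1)/D\ge0$. Let $\theta_i$ be the unique positive solution of
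\begin{equation}\label{eq:theta}
\frac{a_i}{\theta_i}+\frac{d_i}{\theta_i+cd_i}=1 .
\end{equation}
Make each HI task its own group, with rate $\theta_i$ while $y_i\le a_i$ and rate $\theta_i+cd_i$ afterwards. Then (\ref{eq:theta}) gives (\ref{eq:time}).

Multiplying (\ref{eq:theta}) by $\theta_i$ gives
$\theta_i=a_i+d_i-cd_i^2/(\theta_i+cd_i)$.
Let $\Theta=\sum_i\theta_i$. By the Cauchy--Schwarz inequality, $\sum_i d_i^2/(\theta_i+cd_i)\ge D^2/(\Theta+cD)$, so
\[
\Theta\le A+D-\frac{cD^2}{\Theta+cD}=A+\frac{\Theta D}{\Theta+cD}.
\]
Thus the strictly decreasing function $\theta\mapsto A/\theta+D/(\theta+cD)$ is at least $1$ at $\Theta$. By (\ref{eq:vd}), it is at most $1$ at $1-f_0$. Hence $\Theta\le1-f_0$.

When the set of overrun tasks is $S$, the HI rates sum to $\Theta+c\,d(S)$. By convexity, $f(S)\le f_0-c\,d(S)$. So (\ref{eq:cap}) holds, and Lemma~\ref{lem:valid} applies.
\end{proof}

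\subsection{Feasibility on multiprocessors}
\begin{theorem}\label{thm:multi}
On $M$ unit-speed processors, take a load contract with $f(0)<M$, and let $\Phi_M=\int_0^H dU/(M-f(U))$.
\begin{enumerate}
\item[(a)] If the contract is guaranteeable, then $\Phi_M\le1$.
\item[(b)] If $\Phi_M\le1-h_{\max}$, then it is guaranteeable.
\item[(c)] If $f$ is convex and $h_{\max}(M-f(H))\le H$, then it is guaranteeable if and only if $\Phi_M\le1$.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $g=M-f$.

(a) A schedule on $M$ processors is also a schedule on one processor of speed $M$. Apply (\ref{eq:scaled}).

(b) Serve LO jobs as before. Order the pending HI jobs by deadline, and give the $k$th one the rate
\[
\min\{1,\max\{0,\,g(|y(t)|)-k+1\}\}.
\]
We combine the proof of Lemma~\ref{lem:hi} with the window extension used for global EDF \cite{baker}.

Suppose that $t_f$ is the first missed deadline. Call a HI job \emph{relevant} if its deadline is at most $t_f$ and it was released since the last reset before $t_f$. Call an instant \emph{full} if the relevant jobs receive total rate $g(|y(t)|)$. At any other instant, every pending relevant job runs at rate $1$. Let $\sigma(t)$ be the measure of the non-full instants in $[t,t_f]$.

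Let $t_0$ be the earliest release time of a relevant job such that $\sigma(t_0)\le h_{\max}(t_f-t_0)$. It exists, because the release time of the job that misses $t_f$ qualifies. Put $L=t_f-t_0$, and let $W_i(t)$ be the work on relevant jobs of $\tau_i$ in $[t_0,t]$.

We claim that $W_i(t)\le y_i(t)L$. If no relevant job of $\tau_i$ released before $t_0$ is pending at $t_0$, we count jobs as in Lemma~\ref{lem:hi}. Otherwise, let $r<t_0$ be the release time of that job. By the choice of $t_0$, we have $\sigma(r)-\sigma(t_0)>h_{\max}(t_0-r)$, so the job received more than $h_{\max}(t_0-r)$ before $t_0$. There are at most $(t_f-r)/T_i$ relevant jobs of $\tau_i$ from this one on. Therefore
\[
W_i(t)\le y_i(t)(t_f-r)-h_{\max}(t_0-r)\le y_i(t)L .
\]
This proves the claim. Put $W=\sum_iW_i$. The same count with $h_i$ in place of $y_i(t)$ gives $W(t_f)<LH$, as one job is unfinished.

At almost every full instant, $W'(t)\ge g(W(t)/L)$. Hence
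\[
L-\sigma(t_0)\le\int_{t_0}^{t_f}\frac{W'(t)\,dt}{g(W(t)/L)}<L\Phi_M\le L-h_{\max}L .
\]
This contradicts the choice of $t_0$.

(c) Necessity is (a). For sufficiency, put $\alpha_i=h_i/H$ and make $\tau_i$ its own group with rate $\alpha_ig(y_i/\alpha_i)$. This rate is at most $\alpha_ig(H)\le1$, and its integral in (\ref{eq:time}) equals $\Phi_M$. Since $g$ is concave, $\sum_i\alpha_ig(y_i/\alpha_i)\le g(|y|)$, which is (\ref{eq:cap}). Apply Lemma~\ref{lem:valid}.
\end{proof}

\section{Service Level Tuning Strategy}
We return to one unit-speed processor. Since (\ref{eq:law}) is exact, optimizing under it gives the best load contract that any online scheduler can guarantee from utilizations.

\subsection{Dropping-off strategy}
Number the LO tasks $1,\dots,k$, and assume $\sum_ju_j<1$. Let task $j$ receive full service when the load is at most $U_j$ and none otherwise, where $0\le U_1\le\dots\le U_k\le H$. Put $g_j=1-\sum_{l\ge j}u_l$ and $g_{k+1}=1$. Summation by parts turns (\ref{eq:law}) into
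\[
\sum_{j=1}^k\frac{u_j}{g_jg_{j+1}}\,U_j\le1-H .
\]
For a fixed dropping order, one linear inequality thus describes all guaranteeable thresholds.

\subsection{Uniform tuning strategy}
Let $f_0=\sum_ju_j\in(0,1)$. Any non-increasing curve with values in $[0,f_0]$ is realized by the common service level $f(U)/f_0$. Suppose that full service is required up to a load $A<H$, and that utilization $f_1\in[0,f_0)$ is mandatory. The best curve then has a closed form. The calculation resembles that of PACE for processor speeds \cite{pace}.

\begin{theorem}\label{thm:opt}
Put $g_0=1-f_0$ and $g_1=1-f_1$, and assume
\[
A/g_0+(H-A)/g_1<1<H/g_0 .
\]
Suppose that the load is random, with a positive non-increasing density $\pi$ on $(A,H]$. Among guaranteeable load contracts with $f=f_0$ on $[0,A]$ and $f\ge f_1$, the expected promised utilization is maximized by $f^*=1-g^*$, where $g^*=g_0$ on $[0,A]$ and
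\[
g^*(U)=\min\Big\{g_1,\max\Big\{g_0,\frac{\lambda}{\sqrt{\pi(U)}}\Big\}\Big\},\quad U>A .
\]
Here $\lambda>0$ is chosen so that $\Phi(f^*)=1$.
\end{theorem}
\begin{proof}
By dominated convergence, $\Phi(f^*)$ is continuous in $\lambda$. It tends to $H/g_0$ as $\lambda\to0$, and to $A/g_0+(H-A)/g_1$ as $\lambda\to\infty$. So a suitable $\lambda$ exists. The curve $f^*$ is non-increasing, hence guaranteeable by Theorem~\ref{thm:main}.

Let $f=1-g$ be a competing curve. Theorem~\ref{thm:main} gives $\int_A^H1/g\le\int_A^H1/g^*$. For each $U>A$, the value $g^*(U)$ minimizes $\pi(U)\gamma+\lambda^2/\gamma$ over $\gamma\in[g_0,g_1]$. Integrating gives
\[
\int_A^H\pi\,(g-g^*)\ge\lambda^2\int_A^H\Big(\frac1{g^*}-\frac1g\Big)\ge0 .\qedhere
\]
\end{proof}

\subsection{Case study}\label{sec:case}
Take HI tasks with $(a_1,h_1)=(0.18,0.2)$ and $(a_2,h_2)=(0.02,0.5)$, and two LO tasks of utilization $0.25$. Then $A=0.2$, $D=0.5$ and $H=0.7$.

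Table~\ref{tab:case} lists four load contracts. The first three are guaranteeable, and none of them can be raised on an interval without being lowered elsewhere. The fourth is not guaranteeable, although its total utilization $U+f(U)$ never exceeds $0.7$.

\begin{table}[h]
\centering
\caption{Load contracts for the case study}\label{tab:case}
\begin{tabular}{|l|c|}
\hline
Promised utilization $f(U)$ & $\Phi(f)$\\\hline
$0.5$ up to load $0.2$, then $1/6$ & $1$\\\hline
$0.5$ up to load $0.3$, then $0$ & $1$\\\hline
$0.5$ up to load $0.2$, $0.25$ up to $0.5$, then $0$ & $1$\\\hline
$0.5$ up to load $0.2$, then $0.7-U$ & $0.4+\ln2>1$\\\hline
\end{tabular}
\end{table}

Theorem~\ref{thm:prop} applies with $f_1=1/6$. It retains LO utilization above $0.486$ if only $\tau_1$ overruns, $0.18$ if only $\tau_2$ overruns, and $1/6$ if both do.

\subsection{Run-time complexity}\label{sec:runtime}
A HI release or completion costs $O(\log n)$ for the queue and $O(1)$ for the records. For a step-shaped load contract, the rates change only when the recorded load passes a step or is reset. Processor sharing can be replaced by time slices, in the manner of DP-Fair \cite{dpfair}.

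\begin{proposition}\label{prop:frames}
Take a valid configuration on one processor, and let $T_{\min}$ be the smallest period of any task. In each case below, the contract is honored by a scheduler that runs one job at a time and dispatches each task at most twice per frame.
\begin{enumerate}
\item[(a)] The tasks are periodic with known offsets. Frames end at release times.
\item[(b)] The tasks are sporadic, and $\Phi_G\le1-q/T_{\min}$ for all groups and some $q>0$. A frame ends at the next deadline or after $q$ time units, whichever comes first.
\end{enumerate}
\end{proposition}

The proof is in the appendix. The margin in (b) can always be obtained by multiplying the processor speed and the rate functions by $1/(1-q/T_{\min})$, which tends to $1$ as $q\to0$.

\section{Evaluation}
Our evaluation is analytical. We compare first with a clairvoyant scheduler and then with earlier tests.

\subsection{Comparison with a clairvoyant scheduler}
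For $m\ge2$, define
\[
s_m=\frac1{1-(1-1/m)^m},\qquad s_\infty=\frac e{e-1}.
\]
Thus $s_2=4/3$, $s_3=27/19$ and $s_\infty\approx1.582$. By an $\infty$-budget contract we mean an arbitrary contract, with $\lceil v\rceil=v$.

\begin{theorem}\label{thm:speed}
Let $2\le m\le\infty$.
\begin{enumerate}
\item[(a)] If a clairvoyant scheduler honors an $m$-budget contract on $M$ unit-speed processors, then the measured-load algorithm honors it on $M$ processors of speed $s_m$.
\item[(b)] For $M=1$, no online algorithm has this property at a smaller speed. For $m=\infty$, the same holds for every $M$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Given $v$, let all LO tasks and all HI tasks with $v_i>0$ release periodically, the latter with requirements $v_iT_i$. The long-run demand of this behavior shows that
\begin{equation}\label{eq:clair}
|v|+f(v)\le M\quad\text{for all }v .
\end{equation}
In particular, $H\le M$.

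Put $s=s_m$, and make each HI task its own group with rate
\[
g_i(y_i)=\lceil y_i\rceil+(s-1)h_i\le sh_i\le s .
\]
Since $f(y)=f(\lceil y\rceil)$, inequality (\ref{eq:clair}) at $\lceil y\rceil$ gives
\[
\sum_ig_i(y_i)+f(y)\le M+(s-1)H\le sM .
\]
This is (\ref{eq:cap}).

For finite $m$, put $r_k=b_{i,k}+(s-1)h_i$. Then $r_0/r_m=1-1/s=(1-1/m)^m$. By the inequality of arithmetic and geometric means,
\begin{align*}
\int_0^{h_i}\frac{dy}{g_i(y)}&=\sum_{k=1}^m\frac{r_k-r_{k-1}}{r_k}
=m-\sum_{k=1}^m\frac{r_{k-1}}{r_k}\\
&\le m-m\,(r_0/r_m)^{1/m}=1 .
\end{align*}
For $m=\infty$, the integral is $\ln(s/(s-1))=1$. So (\ref{eq:time}) holds, and Lemma~\ref{lem:valid} applies.

(b) It suffices to consider $1<s<s_m$. For finite $m$, take one HI task with thresholds
\[
b_k=(s_m-1)\Big(\Big(\frac m{m-1}\Big)^k-1\Big),\quad 0\le k\le m .
\]
Then $b_m=1$. Take one LO task of utilization $1-b_1$, with $f(v)=1-\lceil v\rceil$. For any periods, a clairvoyant scheduler honors this contract at unit speed, using the constant rates $v$ and $f(v)$. With one HI task, the contract is a load contract, and
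\begin{align*}
\int_0^1\frac{dU}{s-f(U)}&=\sum_{k=1}^m\frac{b_k-b_{k-1}}{s-1+b_k}\\
&>\sum_{k=1}^m\frac{b_k-b_{k-1}}{s_m-1+b_k}=\sum_{k=1}^m\frac1m=1 .
\end{align*}
By (\ref{eq:scaled}), there are periods for which every online scheduler fails at speed $s$.

For $m=\infty$, take any HI tasks with $H=M$, and $M$ LO tasks of utilization $1$ with $z_j=1-U/M$. Constant rates again suffice for a clairvoyant scheduler. However,
\[
\int_0^M\frac{dU}{sM-(M-U)}=\ln\frac s{s-1}>1 .
\]
So the contract is not guaranteeable even on one processor of speed $sM$.
\end{proof}

For $m=2$, the lower bound recovers that of \cite{edfvd}. The upper bound shows that the same speed suffices for all $2^n$ service levels at once. The factor depends on the number of budgets per task and not on the number of tasks or modes. The HI rates in (a) do not even depend on the service levels.

\subsection{Comparison with earlier tests}\label{sec:compare}
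\noindent\textbf{Comparison with \cite{gu}}: Consider the load contract that promises $f_0$ up to load $A$ and $f_1$ beyond it. In our notation, the test of \cite[Thm.~1]{gu} is
\[
(f_0-f_1)(H-A)\ge H+f_0-1 .
\]
The exact condition (\ref{eq:law}) rearranges to
\[
(f_0-f_1)(H-A)\ge(H+f_0-1)(1-f_1).
\]
They agree when $f_1=0$. The second is strictly less demanding when $f_1>0$ and $H+f_0>1$. In Section~\ref{sec:case}, it raises the mandatory utilization from $1/10$ to $1/6$.

\noindent\textbf{Comparison with \cite{fmc}}: Let $f_0$ be the full and $f_1$ the mandatory LO utilization. At speed $s$, the off-line step of \cite{fmc} sets $x=A/(s-f_0)$. Unless $H+f_0\le s$, it requires
\begin{equation}\label{eq:fmc}
(1-x)(f_0-f_1)\ge\sum_i\max\{0,\,h_i-a_i/x\}.
\end{equation}
For $s=1$, replacing each summand by $h_i-a_i/x$ yields (\ref{eq:vd}). So (\ref{eq:fmc}) implies (\ref{eq:vd}). The converse fails. For the task set of Section~\ref{sec:case}, even with $f_1=0$, the left side of (\ref{eq:fmc}) is $0.3$ and the right side is $0.45$.

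\begin{proposition}
For each $s\in[1,2)$, this off-line step rejects at speed $s$ some two-budget instance that a clairvoyant scheduler can serve at unit speed.
\end{proposition}
\begin{proof}
Fix $0<\alpha<2-s$, and let $\varepsilon>0$ be small. Take $(a_1,h_1)=(\alpha,\alpha+\varepsilon)$ and $(a_2,h_2)=(\varepsilon,1-\alpha-\varepsilon)$. Promise $f_0=1-\alpha-\varepsilon$ if no task overruns, and nothing otherwise. Since $A+f_0=H=1$, a clairvoyant scheduler succeeds at unit speed.

For small $\varepsilon$, we have $H+f_0>s$. As $\varepsilon\to0$, $x$ tends to $x_0=\alpha/(s-1+\alpha)>0$. The left side of (\ref{eq:fmc}) tends to $(1-x_0)(1-\alpha)$, while the summand for $\tau_2$ tends to $1-\alpha$. So (\ref{eq:fmc}) fails.
\end{proof}

\section{Conclusion and Future Work}
For implicit-deadline sporadic tasks on one shared processor, a single integral decides which load-dependent degradation curves can be guaranteed from utilizations, and an EDF server attains all of them. Independent mode switches need neither a stronger test than EDF-VD's nor a larger speedup factor. Finer budgets raise the optimal factor from $4/3$ towards $e/(e-1)$.

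Three questions remain open. We have not characterized the guaranteeable two-budget contracts beyond Theorem~\ref{thm:prop}, which treats convex curves and uses only the totals $A$ and $D$. For finite $m$ and $M>1$, we do not know whether $s_m$ is optimal. Finally, it would be useful to attain (\ref{eq:law}) for sporadic tasks with a bounded number of preemptions per job.

\appendices
\section{Proof of Proposition~\ref{prop:frames}}
Scale the speed to $1$. In case (b) we have $q<T_{\min}$, so a job released inside a frame has its deadline after that frame. In both cases, therefore, the end of a frame is known at its start, and every deadline is a frame boundary. A HI job released strictly inside a frame enters its queue at the end of the frame. This delay is at most $q$ in case (b), and it does not arise in case (a). Resets are made only at frame boundaries.

A frame $[t_1,t_2)$ has two phases.

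\noindent\textbf{HI phase}: Take the groups in turn. Run the jobs of group $G$ in deadline order at full speed. Keep a clock that advances by $dW/g_G(y(G))$ when work $dW$ is done. Stop when the clock has advanced by $t_2-t_1$ or the queue is empty.

No job enters the queue during the frame, and the group's rate depends only on its own records. So this phase does exactly the work that the rate-$g_G$ server would do in the frame. By Lemma~\ref{lem:hi}, that server completes each job by its deadline, which is a frame boundary.

Let $y^*$ be the record vector at the end of the phase. By monotonicity and (\ref{eq:cap}), the phase takes at most
\[
(t_2-t_1)\sum_Gg_G(y^*(G))\le(t_2-t_1)(1-f(y^*)).
\]
It therefore fits in the frame, and all HI deadlines are met.

\noindent\textbf{LO phase}: Give each job of LO task $\tau_j$ a piece of size $z_j(y^*)u_j\ell$, where $\ell$ is the length of the part of its window that lies in the frame. Run the pieces in release order, without idling while one is available.

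The pieces total at most $f(y^*)(t_2-t_1)$. If the processor does not idle before the last piece, all pieces thus finish by $t_2$. Otherwise, let $t$ be the last instant at which it resumes after idling. The remaining pieces belong to jobs released at or after $t$. They total at most $f(y^*)(t_2-t)\le t_2-t$, so they also finish by $t_2$.

Every piece therefore runs inside its job's window. Since $y^*\le v$ in every frame, the pieces of a job of $\tau_j$ add up to at least $z_j(v)u_jT_j$. Finally, each HI task runs at most once per frame, and at most two windows of each LO task meet a frame. \hfill$\Box$

\end{document}
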